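# Safe Learning at Every Decision Node: The Shape of the Safe Set Governs the Price of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe learning in tree-form sequential decision making when safety must also hold *in the middle of play*. Costs are vectors in $\mathbb R^m$. At each *guarded* decision node, the conditional expected cost may differ from that of a known baseline only by an element of a convex body $K$. We ask which bodies can be enforced while learning. We define a geometric quantity $\Gamma_H(K)$, where $H$ bounds the number of guarded nodes on a path. For trees with $N$ nodes and many rounds $T$, we show that the minimax regret of safe learning is $\Gamma_H(K)\sqrt{NT}$, up to logarithms and a factor of at most $H$. We then prove a dichotomy. The quantity $\Gamma_H(K)$ grows at most linearly in $H$ if $K$ is an interval, a centered symmetric planar body, or a centered ellipsoid. For every other body it grows exponentially, and trees with $O(\log T)$ nodes force linear regret. Hence, for $m\ge3$, safe learning is polynomial in the size of the tree if and only if $K$ is a centered ellipsoid. Two symmetric two-sided constraints have a linear amplification factor, while three have one that grows like the Fibonacci numbers. If sublinear violation is tolerated, the shape of $K$ plays no role.

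## 1. Introduction

In *tree-form sequential decision making*, an agent alternates between choosing actions and observing signals until it reaches a terminal node. Bernasconi et al. (2022) added costs to this model and required the expected cost of every round to stay below a threshold. One of their applications is a game in which the opponent should be exploited, but only up to a limit. Their algorithm computes an optimistic strategy and, with a suitable probability, falls back on a known safe one. Its regret is of order $\sqrt T/\lambda$, where $\lambda$ is the margin of the safe strategy.

That guarantee refers to the start of a round. A human opponent, however, can leave in the middle of a game, and there may be several opponents. It is then natural to constrain the conditional expectation of a vector of costs at many nodes.

The fallback must now be available at each such node, and fallbacks interact. One that repairs a constraint deep in the tree changes the expected cost seen higher up. There it may break another constraint and force a larger fallback. *Does this cascade die out, or does it grow?* We show that the answer is decided by the shape of the set of allowed costs.

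### 1.1. Original Contributions

We associate with each safe set $K$ a sequence of *amplification factors* $\Gamma_h=\Gamma_h(K)$, and we prove the following results.

- Every safe algorithm suffers regret $\Omega(\min\{T,\Gamma_H\sqrt{NT}\})$ (Theorem 1).
- One safe algorithm, the same for all $K$, has regret $\tilde O((\Gamma_1+\dots+\Gamma_H)\sqrt{NT})$ plus a term that is polylogarithmic in $T$ (Theorem 4).
- We determine all bodies for which $\Gamma_H$ is subexponential (Theorem 2). For every other body, the two bounds match for large $T$, up to logarithms and a constant depending on $K$.
- For centered ellipsoids, the regret is $\tilde O(H\sqrt{NT}/\lambda)$ with no additional term (Theorem 5).
- In the soft version of the problem, regret and violation are $\tilde O(\sqrt{NT})$ for every $K$ and $H$ (Theorem 3).

Finally, we compute $\Gamma_H$ exactly for cubes, which model utility constraints on several opponents.

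### 1.2. Related Works

Per-round safety has been studied in linear bandits (Amani et al., 2019; Pacchiano et al., 2021), constrained MDPs (Liu et al., 2021), and trees (Bernasconi et al., 2022). Hu et al. (2025) impose it separately on each context of a contextual bandit. In all these works the constraints are not nested, which corresponds to $H=1$. Hutchinson et al. (2023) relate regret to the geometry of the constraint set in one-shot problems. Step-wise constraints (Zuo et al., 2026) bound the immediate cost of an action, rather than an expectation that depends on later decisions.

The idea of constraining every continuation is not ours. It appears in planning with participation constraints (Zhang et al., 2022) and in subprocess-constrained MDPs (Gan & Mandal, 2026). We know of no earlier regret bound that describes how nested constraints on several costs interact.

Mixing with a baseline is a radial retraction onto $K$, and nonexpansive radial retractions are a classical subject (de Figueiredo & Karlovitz, 1967; Karlovitz, 1972; Gruber, 1975; see Martini & Swanepoel, 2006). The exceptional bodies of Theorem 2 are those familiar from that literature. Our contribution is to show that this geometry determines the regret of *every* safe learner, and that outside the exceptional cases the loss is exponential.

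We also borrow some techniques. Accumulating multipliers along a path is standard in recursive contracts (Marcet & Marimon, 2019). Building an invariant norm from a bounded orbit goes back to Rota & Strang (1960). Our optimistic model follows Brafman & Tennenholtz (2002) and Efroni et al. (2020).

## 2. Preliminaries

The agent knows a tree with $N$ nodes and root $o$. Each node is a *decision*, *observation*, or *terminal* node. From an observation node, play moves to child $k$ with an unknown probability $\rho_k$. We write $\rho(z)$ for the product of these probabilities on the path to $z$. At a terminal node, a pair (utility, cost) in $[0,1]\times B$ is drawn from an unknown distribution, where $B:=[-1,1]^m$. All draws are independent.

**Strategy Representation.** We use sequence-form strategies $x$ (von Stengel, 1996), so that $x[\sigma(k)]$ is the product of the agent's action probabilities on the path to $k$. We write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation under $x$, and $u(x)$ for its expected utility. If $x[\sigma(k)]>0$, then $c_x(k)$ is the expected cost when play starts at $k$ and continues according to $x$.

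**Safe Sets.** A *safe set* is a compact convex set $K\subseteq B$ with $0$ in its interior. Its *margin* is the largest $\lambda$ such that $\lambda B\subseteq K$. Its gauge is $\|y\|_K:=\min\{r\ge0:y\in rK\}$.

A *contact pair* $(y,\nu)$ consists of a boundary point $y$ of $K$ and an outer normal $\nu$ at $y$, scaled so that
$$\langle\nu,y\rangle=1=\max_{y'\in K}\langle\nu,y'\rangle .$$

## 3. Problem Formulation

Some decision nodes are *guarded*, and each path contains at most $H\ge1$ of them.

**Assumption 1.** *The agent knows a* baseline *strategy, defined at every decision node, and its conditional expected cost $a_i$ at every guarded node $i$.*

A strategy $x$ is *safe* if
$$c_x(i)-a_i\in K\qquad\text{for every guarded } i \text{ with } x[\sigma(i)]>0 .$$
In particular, the baseline is safe. Let $\mathrm{OPT}$ be the largest utility of a safe strategy.

In round $t\in[T]$ the agent plays a strategy $x_t$ and observes the terminal node, the utility and the cost. Its regret is $R_T:=\sum_t(\mathrm{OPT}-u(x_t))$.

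In the *hard-threshold* problem the algorithm must be *$\delta$-safe*: on every instance, with probability at least $1-\delta$, all of $x_1,\dots,x_T$ are safe. In the *soft-threshold* problem it must only control
$$V_T:=\sum_{t=1}^T\ \max_{\mathcal A}\ \sum_{i\in\mathcal A}\mathbb P_{x_t}(i)\,\operatorname{dist}_\infty\!\big(c_{x_t}(i)-a_i,\,K\big).$$
Here $\mathcal A$ ranges over sets of guarded nodes none of which precedes another.

The setting of Bernasconi et al. (2022), under their Assumption 2, has $m=1$, a single guarded node at the root, and $K=[-2,\lambda]$. The left endpoint is vacuous. Our upper bounds cover this case, since they use $\lambda\le1$ but not the inclusion $K\subseteq B$.

## 4. Impossibility Result

### 4.1. The Amplification Factor

Let $\mathcal M_0:=\{0\}$ and
$$\mathcal M_h:=\big\{M+\mu\nu\ :\ M\in\mathcal M_{h-1},\ (y,\nu)\text{ a contact pair},\ 0\le\mu\le(1-\langle M,y\rangle)^+\big\}.\tag{1}$$
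We call a step of (1) *full* if $\mu$ equals its upper limit. The sets $\mathcal M_h$ are compact and increasing. Define
$$\Gamma_h:=\max_{M\in\mathcal M_h}\|M\|_1,\qquad A_H:=\Gamma_1+\dots+\Gamma_H .$$

Intuitively, $M$ is the price of cost, in units of utility, that is accumulated along a path of tight constraints. Each constraint adds a multiple of its normal, and the option of falling back on the baseline caps that multiple.

The set $\mathcal M_1$ is the polar of $K$, so $\Gamma_1=1/\lambda$. Moreover, $1+\Gamma_h\le(1+1/\lambda)^h$ by induction.

**Theorem 1.** *Let $N\ge4H$. For every safe set $K$ and every $\delta$-safe algorithm, there is an instance with at most $N$ nodes on which, with probability at least $3/4-\delta$,*
$$R_T\ge\tfrac19\min\{T,\ \Gamma_H\sqrt{NT}\}.$$

The instances used for Theorem 1 have baseline costs that vary between nodes. The effect persists when all nodes share one constraint.

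**Proposition 1.** *Let $\theta\in(0,1)$, $K\subseteq\frac{1-\theta}{2}B$, and $N\ge8H$. Then Theorem 1 holds for instances with $a_i=0$ at every guarded node, with its bound multiplied by $\theta^H/2$.*

Rescaling $K$ divides every $\Gamma_h$ by the same number. Thus, whenever $\Gamma_H(K)$ is exponential, so is the bound of Proposition 1 for all small multiples of $K$ and large $T$.

### 4.2. Tame and Wild Safe Sets

We call $K$ *tame* in each of the following cases, and *wild* otherwise:

- $m=1$;
- $m=2$ and $K=-K$;
- $K$ is an ellipsoid centered at $0$.

**Theorem 2.** *If $K$ is tame, then $\Gamma_h\le C_Kh$ for a constant $C_K$. If $K$ is wild, then there is an integer $\ell=\ell(K)$ such that $\Gamma_{h+\ell}\ge2\Gamma_h$ for all $h\ge1$.*

For wild $K$, some $H=O(\log T)$ therefore has $\Gamma_H\ge\sqrt T$. By Theorem 1, trees with $O(\log T)$ nodes force linear regret, although the baseline has a fixed positive margin at every node.

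## 5. Parameters Estimation

### 5.1. High-Probability Confidence Bounds

Let $L:=\log(8mNT/\delta)$, and let $n_t(k)$ be the number of visits to node $k$ before round $t$.

Consider a child $k$ of an observation node that has been visited $n$ times, and let $\hat\rho_k$ be its empirical frequency. Set
$$\underline\rho_k:=\min\big\{p\in[0,1]:|\hat\rho_k-p|\le\sqrt{2p(1-p)L/n}+L/n\big\},$$
with $\underline\rho_k:=0$ if $n=0$.

For a terminal node $z$, let $\mathcal B_z$ be the set of points of $[0,1]\times B$ within $\ell_\infty$-distance $\sqrt{2L/n_t(z)}$ of the empirical mean. It is the whole of $[0,1]\times B$ if $n_t(z)=0$. Its diameter is at most $2\xi_z$, where $\xi_z:=\min\{1,\sqrt{2L/n_t(z)}\}$.

The following quantities are used only in the analysis. For $\rho_k>0$ let $b_k:=(1-\underline\rho_k/\rho_k)^+$, and set
$$W_t(z):=\min\Big\{1,\ \xi_z+\sum_k b_k\Big\},\qquad D_t:=\mathbb E_{x_t}\big[W_t(z)^2\big].$$
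The sum runs over the children of observation nodes that lie on the path to $z$.

**Lemma 1.** *For any algorithm, the following event $\mathcal E$ has probability at least $1-\delta$. In every round, $\underline\rho_k\le\rho_k$ for all $k$ and each $\mathcal B_z$ contains the true mean. Moreover, $\sum_tD_t\le2400\,NL^3$.*

### 5.2. The Optimistic Plan

The *optimistic tree* has signal probabilities $\underline\rho$. At each observation node, the missing probability leads to a new *dummy* leaf $z$, with $\mathcal B_z:=[0,1]\times B$ and $\xi_z:=1$.

A *plan* consists of a strategy $\tilde x$ and a point of $\mathcal B_z$ for every leaf. These are chosen to maximize utility in the optimistic tree, subject to $\tilde x$ being safe there. We write $\tilde u(k)$ and $\tilde c(k)$ for the resulting conditional values.

Finding a plan is a convex program in $\tilde x$ and the leaf payoffs multiplied by $\tilde x[\sigma(z)]$. It is a linear program if $K$ is a polytope.

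**Lemma 2.** *On $\mathcal E$, a plan exists in every round and satisfies $\tilde u(o)\ge\mathrm{OPT}$.*

## 6. Soft–Threshold Problem

In the soft problem, the agent plays $\tilde x$, or the baseline if no plan exists.

**Theorem 3.** *With probability at least $1-\delta$, this algorithm satisfies $\max\{R_T,V_T\}\le100\sqrt{NTL^3}$.*

Neither $H$ nor $K$ appears in this bound. The amplification in Theorem 1 is thus entirely a price of exact safety.

## 7. Hard–Threshold Problem

### 7.1. The Algorithm for the Hard–Threshold Problem

Algorithm 1 applies the mixing step of Bernasconi et al. (2022) at every guarded node, from the leaves upward. It maintains a cost estimate $\hat c$ and an error radius $w$.

**Algorithm 1.** In each round:

1. Compute a plan. If none exists, play the baseline in this round.
2. Process, from the leaves upward, the nodes $k$ of the optimistic tree with $\tilde x[\sigma(k)]>0$.
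   - At a leaf, set $\hat c(k):=\tilde c(k)$ and $w(k):=2\xi_k$.
   - At an inner node, let $\hat c^-(k)$ and $w^-(k)$ be the averages of $\hat c$ and $w$ over its children. The weights are the plan's action probabilities or the optimistic tree's signal probabilities.
   - If the inner node is unguarded, set $\hat c(k):=\hat c^-(k)$ and $w(k):=w^-(k)$.
   - If it is guarded, set
$$r_k:=\max\Big\{1,\ \max_{v\in w^-(k)B}\|\hat c^-(k)-a_k+v\|_K\Big\},\qquad q_k:=1/r_k,$$
$$\hat c(k):=a_k+q_k(\hat c^-(k)-a_k),\qquad w(k):=q_kw^-(k).$$
3. Follow $\tilde x$. On arriving at a guarded node $i$, *switch* with probability $1-q_i$ to the baseline for the rest of the round.

The maximum in step 2 is attained at a vertex of the cube. The algorithm never computes $\Gamma_H$.

**Theorem 4.** *Algorithm 1 is $\delta$-safe. With probability at least $1-\delta$,*
$$R_T=O\Big(A_H\sqrt{NTL^3}+A_H^2\,(4/\lambda)^H\,NL^3\Big),$$
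*where the implied constant is absolute.*

The second term accounts for early rounds, in which repeated switching can make deep nodes hard to reach. For ellipsoids, an exact identity removes it.

**Theorem 5.** *If $K$ is a centered ellipsoid, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le\frac{300H}{\lambda}\sqrt{NTL^3}.$$

### 7.2. Minimax Regret of the Hard–Threshold Problem

Fix $\delta\le1/4$. By *minimax regret* we mean the smallest bound that a $\delta$-safe algorithm can guarantee, with probability $1-\delta$, on all instances with given $K$, $N$ and $H$.

**Corollary 1.**

*(i) Let $N\ge4H$ and $T\ge A_H^2(4/\lambda)^{2H}N$. The minimax regret is $\Omega(\Gamma_H\sqrt{NT})$ and $\tilde O(H\Gamma_H\sqrt{NT})$. If $K$ is wild, the factor $H$ can be replaced by a constant depending only on $K$.*

*(ii) Fix $K$ with $m\ge3$. The minimax regret is at most $\mathrm{poly}(N,\log T)\,T^{1-\alpha}$ for some $\alpha>0$, uniformly in $H$, if and only if $K$ is a centered ellipsoid.*

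## 8. Application to Sequential Games

Let the $m$ costs be the utilities of $m$ opponents who play fixed strategies. Bernasconi-de-Luca et al. (2021) keep the expected utility of one opponent in an interval. Suppose instead that, at every guarded node, each opponent's expected utility must stay within $\lambda$ of its baseline value. This is the case $K=\lambda B$.

**Proposition 2.**

*(i) Let $G_h:=0$ for $h\le0$ and $G_h:=1+G_{h-1}+\dots+G_{h-m+1}$ for $h\ge1$. Then $\Gamma_H(\lambda B)=(2G_H-1)/\lambda$.*

*(ii) Let $m=2$, and suppose that only the upper thresholds $c_x(i)\le a_i+(\lambda,\lambda)$ are imposed. Then Theorem 1 holds with $\lambda^{-H}$ in place of $\Gamma_H$.*

Writing $F_h$ for the Fibonacci numbers, with $F_1=F_2=1$, part (i) gives:

| Opponents | $\lambda\,\Gamma_H$ |
|---|---|
| 1 | $1$ |
| 2 | $2H-1$ |
| 3 | $2F_{H+2}-3$ |

With three opponents, each additional guarded level multiplies the leading term of the regret by about the golden ratio. If the three separate bounds are replaced by one bound on the sum of squared deviations, Theorem 5 applies and the regret is polynomial.

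Part (ii) shows that fewer constraints need not make learning easier. With two opponents, dropping the lower bounds turns a linear amplification factor into an exponential one.

## 9. Conclusions and Future Works

When safety is required throughout a tree, the shape of the safe set decides whether estimation errors are amplified exponentially on their way to the root. In dimension three and above, only centered ellipsoids avoid this.

Two questions about tame sets remain open. First, our bounds differ by a power of $H$. For ellipsoids with $m\ge2$, the true dependence lies between $\sqrt H$ and $H$. Second, for asymmetric intervals and for symmetric planar bodies other than ellipses, we prove only that the leading term is polynomial in $H$. We have not determined the lower-order term for these bodies.

# Appendix

## A. Proofs Omitted from Section 4

### Proof of Theorem 1

Choose $M\in\mathcal M_H$ with $\|M\|_1=\Gamma_H$, and discard the steps of (1) that have $\mu=0$. This leaves contact pairs $(y_h,\nu_h)$ and numbers $\mu_h>0$, for $h\le H'\le H$. Their partial sums $M_h:=\sum_{l\le h}\mu_l\nu_l$ satisfy
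$$\langle M_h,y_h\rangle\le1,\qquad M_{H'}=M.$$
Pick $v\in\{\pm1\}^m$ with $\langle M,v\rangle=\Gamma_H$.

**Instances.** The tree is a chain of guarded nodes $1,\dots,H'$. At node $h$, the action *stop* gives utility $0$ and cost $-y_h$. The baseline always stops, so $a_h=-y_h$. At $h<H'$, the action *go* leads to node $h+1$.

At node $H'$ there are $d:=N-2H\ge N/2$ further actions, called *arms*. Each arm gives utility $1$ and a random cost in $\{v,-v\}$. Let $\epsilon:=\min\{1,\frac13\sqrt{d/T}\}$.

In the *null* instance, every arm has mean cost $\epsilon v$. Instance $j$ differs only in that arm $j$ has mean cost $0$. In instance $j$, always going on and then playing arm $j$ is safe, because $0-a_h=y_h\in K$. Hence $\mathrm{OPT}=1$ in that instance.

**Strategies that are safe in the null instance.** Let such a strategy stop at node $h$ with probability $p_h$ and play an arm with probability $p$. Safety at a reached node $h$ gives $\langle\nu_h,c_x(h)+y_h\rangle\le1$, that is, $\langle\nu_h,c_x(h)\rangle\le0$. Multiplying by the probability of reaching $h$ gives
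$$p\epsilon\,\langle\nu_h,v\rangle\le\sum_{k\ge h}p_k\langle\nu_h,y_k\rangle.\tag{2}$$
If $h$ is not reached, both sides of (2) vanish. Multiply (2) by $\mu_h$ and sum over $h$:
$$p\epsilon\,\Gamma_H\le\sum_kp_k\langle M_k,y_k\rangle\le\sum_kp_k=1-p.$$
Therefore $1-p\ge\frac12\min\{1,\epsilon\Gamma_H\}$. Such a strategy loses at least this much utility in every instance $j$.

**Change of measure.** In the null instance, some arm $j$ is played at most $T/d$ times in expectation. The Kullback–Leibler divergence of one of its samples, from the null instance to instance $j$, is at most $\epsilon^2$.

By the divergence decomposition and Pinsker's inequality (Lattimore & Szepesvári, 2020), the two laws of the interaction have total variation distance at most $\sqrt{\epsilon^2T/(2d)}<1/4$. So, in instance $j$, with probability at least $3/4-\delta$, every $x_t$ is safe for the null instance. On this event, using $\Gamma_H\ge1$,
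$$R_T\ge\tfrac T2\min\{1,\epsilon\Gamma_H\}\ge\tfrac16\min\{T,\Gamma_H\sqrt{dT}\}\ge\tfrac19\min\{T,\Gamma_H\sqrt{NT}\}.\qquad\square$$

### Proof of Proposition 1

We modify the chain as follows.

- Stopping costs $0$.
- After *go* at node $h$, play continues to $h+1$ with probability $\theta$. Otherwise it ends with utility $1$ and cost $(y_h-\theta y_{h+1})/(1-\theta)$, which lies in $B$.
- There are $d:=N-4H\ge N/2$ arms, with costs $y_{H'}\pm v/2$. The signs are distributed as before.

In instance $j$, never stopping and playing arm $j$ has conditional cost $y_h$ at node $h$. So again $\mathrm{OPT}=1$.

In the null instance, backward induction gives
$$\mathbb P_x(h)\,\big(c_x(h)-y_h\big)=\tfrac12p\epsilon v-\sum_{k\ge h}p_ky_k .$$
Hence (2) holds with $\epsilon/2$ in place of $\epsilon$, and the loss $\Lambda:=\sum_kp_k$ satisfies $\Lambda\ge p\epsilon\Gamma_H/2$.

Let $\pi$ be the product of the agent's probabilities of not stopping. Then $p=\theta^{H'-1}\pi$ and $\Lambda\ge\theta^{H'-1}(1-\pi)$, so $p\ge\theta^H-\Lambda$. It follows that $\Lambda\ge\frac13\theta^H\min\{1,\epsilon\Gamma_H\}$. The change of measure is unchanged. $\square$

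### Proof of Theorem 2

**Tame sets.** For a contact pair $(y,\nu)$, let $PM:=M-\langle M,y\rangle\nu$. A step of (1) lands on the segment between $M$ and $PM+\nu$. The normals $\nu$ are bounded, so it suffices to find one norm that no map $P$ increases.

- If $m=1$, then $P=0$.
- If $K$ is a centered ellipsoid, choose coordinates in which it is the Euclidean unit ball. Then $\nu=y$, and $P$ is an orthogonal projection. In fact $|PM+\nu|^2=|M|^2-\langle M,y\rangle^2+1$, which shows that $\Gamma_h$ has order $\sqrt h$ when $m\ge2$.
- If $m=2$ and $K=-K$, let $J$ be the rotation by a right angle, and use the norm $M\mapsto\|JM\|_K$. Since $PM$ is orthogonal to $y$, we have $JPM=\tau y$ for some $\tau$. Since $\langle\nu,J\nu\rangle=0$,
$$\|JPM\|_K=|\tau|=|\langle\nu,JPM\rangle|=|\langle\nu,JM\rangle|\le\|JM\|_K .$$

**Wild sets.** Consider the *homogeneous steps*
$$M\mapsto M+(-\langle M,y\rangle)^+\nu .$$
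They are allowed in (1), continuous, and positively homogeneous. We claim that, if $K$ is wild, every $M_0\ne0$ has an unbounded orbit under these steps.

The claim implies the theorem. Each $M$ with $\|M\|_1=1$ is sent by some finite sequence of steps to a vector of norm greater than $2$. The same sequence works in a neighborhood of $M$. By compactness, sequences of some bounded length $\ell$ suffice for all $M$, and so $\Gamma_{h+\ell}\ge2\Gamma_h$.

To prove the claim, suppose that $m\ge2$ and that some $M_0\neq0$ has a bounded orbit $\mathcal O$. We show that $K$ is tame. Define
$$\psi(e):=\sup_{M\in\mathcal O\cup\{0\}}\langle M,e\rangle .$$
This function is finite, sublinear, nonnegative, and not identically zero.

Let $(y,\nu)$ be a contact pair, let $\langle\nu,\zeta\rangle=0$, and let $\tau\ge0$. If $M'$ is the image of $M$ under the corresponding step, then
$$\langle M',\zeta+\tau y\rangle=\langle M,\zeta\rangle+\tau\langle M,y\rangle^+\ge\langle M,\zeta\rangle .$$
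Hence
$$\psi(\zeta+\tau y)\ge\psi(\zeta).\tag{3}$$

*Step 1: planar sections.* Let $E$ be a two-dimensional subspace on which $\psi$ is not identically zero. By the Hahn–Banach theorem, contact pairs of $K\cap E$ extend to contact pairs of $K$. So (3) holds within $E$.

Fix coordinates on $E$ and put
$$g(\zeta):=\max_{y\in K\cap E}\det(y,\zeta),$$
which is positive for $\zeta\ne0$. Let $\zeta=(\cos\phi,\sin\phi)$, and let a dot denote differentiation in $\phi$.

For almost every $\phi$, both $g$ and $\psi$ are differentiable at $\zeta$. The maximizer $y$ then satisfies $\det(y,\zeta)=g$ and $\det(y,\dot\zeta)=\dot g$, so $y=\dot g\,\zeta-g\,\dot\zeta$. It forms a contact pair with the functional $\det(\cdot,\zeta)/g$, which vanishes at $\zeta$. By (3),
$$0\le\langle\nabla\psi(\zeta),y\rangle=\dot g\,\psi-g\,\dot\psi=-g^2\,\frac{d}{d\phi}\Big(\frac\psi g\Big).$$
Thus $\psi/g$ is Lipschitz, periodic and nonincreasing in $\phi$, so it is constant. Therefore $\psi=\kappa g$ on $E$, with $\kappa>0$.

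Reversing the orientation of $E$ replaces $g(\zeta)$ by $g(-\zeta)$. The same argument therefore shows that $g(-\zeta)$ is a constant multiple of $g(\zeta)$. Applying this relation twice shows that the constant is $1$. Since $g$ is the support function of a rotated copy of $K\cap E$, that section is symmetric, and $\psi$ is a norm on $E$. This settles the case $m=2$.

*Step 2: $m\ge3$.* Fix a vector at which $\psi$ is positive. Every other vector lies in a plane with it. By Step 1, $\psi$ is a norm on $\mathbb R^m$ and $K=-K$.

Now $(-y,-\nu)$ is a contact pair whenever $(y,\nu)$ is one, so (3) holds for all real $\tau$. This means that $e\mapsto e-\langle\nu,e\rangle y$ is a projection of $\psi$-norm one whose kernel is $\mathbb Ry$.

We use the following theorem of Kakutani (1939): *a real normed space of dimension at least three is an inner-product space if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

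Let $F$ be a three-dimensional subspace, normed by $\psi$. For each boundary point $y\in F$, the projection above maps $F$ into itself. Its adjoint is a norm-one projection of $F^*$ onto the annihilator of $y$. Every two-dimensional subspace of $F^*$ arises in this way. Thus $F^*$, and hence $F$, is an inner-product space.

It follows that $\psi$ satisfies the parallelogram law and is a Euclidean norm on $\mathbb R^m$. Apply Step 1 in coordinates that are orthonormal for $\psi$. It shows that every central planar section of $K$ is a centered disk. Any two directions lie in a common plane, so $K$ is a centered $\psi$-ball. $\square$

## B. Proofs Omitted from Section 5

### Proof of Lemma 1

Write $n_t^+:=\max\{n_t,1\}$. We use three families of inequalities.

- By Bernstein's inequality, for each signal and each sample size $n\le T$, the true value $\rho_k$ belongs to the set defining $\underline\rho_k$, except with probability $2e^{-L}$.
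- By Hoeffding's inequality, for each terminal node, coordinate and sample size, the true mean is within $\sqrt{2L/n}$ of the empirical one, except with probability $2e^{-L}$.
- For a node $j$, let $X_t:=\mathbb 1\{j\text{ is visited in round }t\}/n_t^+(j)$, and let $\bar X_t$ be its conditional mean. As $X_t\in[0,1]$, the process $\exp\sum_t(\bar X_t/2-X_t)$ is a supermartingale. Also $\sum_tX_t\le2+\log T$. So, except with probability $e^{-L}$,
$$\sum_t\mathbb P_{x_t}(j)/n_t^+(j)\le2(2+\log T)+2L\le6L.\tag{4}$$

A union bound gives total failure probability at most $(2m+5)NTe^{-L}\le\delta$. Assume that none of these inequalities fails. It remains to bound $\sum_tD_t$.

Consider a child $k$ of an observation node $j$ with $n_t(j)\ge1$. Put $\eta:=L/n_t(j)$, $\beta:=\rho_k(1-\rho_k)$, and $\Delta:=\rho_k-\underline\rho_k\ge0$. The function $p(1-p)$ is $1$-Lipschitz on $[0,1]$, so
$$\Delta\le\sqrt{2\beta\eta}+\sqrt{2(\beta+\Delta)\eta}+2\eta\le2\sqrt{2\beta\eta}+\Delta/2+3\eta .$$
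With $Y_k:=L/(\rho_kn_t^+(j))$, this gives
$$b_k\le6\sqrt{(1-\rho_k)Y_k}+6Y_k .$$
The same bound is trivial when $n_t(j)=0$.

Let $Y(z):=L/n_t^+(z)+\sum_kY_k$, summing along the path to $z$. If $\rho(z)\ge1/T$, then $\sum_k(1-\rho_k)\le\log(1/\rho(z))\le L$. By Cauchy–Schwarz,
$$W_t(z)\le\min\{1,\ \sqrt{2Y}+6\sqrt{LY}+6Y\}\le14\sqrt{LY}.$$
The terminal nodes with $\rho(z)<1/T$ have total probability at most $N/T$. Hence $D_t\le N/T+196L\,\mathbb E_{x_t}Y$.

Finally,
$$\mathbb E_{x_t}Y\le L\sum_jd_j\,\mathbb P_{x_t}(j)/n_t^+(j),$$
where the sum is over observation and terminal nodes. Here $d_j$ is the number of children of an observation node, and $d_j=1$ for a terminal node. Since $\sum_jd_j\le2N$, inequality (4) yields $\sum_tD_t\le N+2352\,NL^3$. $\square$

### Proof of Lemma 2

Take an optimal safe strategy, with arbitrary action probabilities at the nodes it avoids. Give each real leaf its true mean. At each observation node, give the dummy leaf the average of the true conditional values of the children, with weights proportional to $\rho_k-\underline\rho_k$.

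By backward induction, every node has the same conditional values in the optimistic tree as in the true one. This choice is therefore feasible and has utility $\mathrm{OPT}$. $\square$

## C. Proofs Omitted from Sections 6 and 7

Throughout this section we assume $\mathcal E$, fix a round, and drop the index $t$. We consider only nodes with $\tilde x[\sigma(k)]>0$.

Let $q_i\in(0,1]$ be arbitrary at guarded nodes, and put $q_k:=1$ elsewhere. Define $\hat c$, $w$ and the played strategy $x$ from these numbers as in Algorithm 1. We use the following notation.

- $c(k)$ is the true expected cost from $k$, given that the agent arrives there without having switched.
- $s(k)$ is the probability of a switch from $k$ onward in the optimistic tree. Thus $s=0$ at leaves, and $s(k)=1-q_k+q_ks^-(k)$, where $s^-$ is the average over children.
- $S$ is the probability of a switch in the true tree.
- $E_i$ is the event that play passes through $i$ with no switch at or above $i$.

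**Lemma 3.** *The following hold.*

*(a) $\|c(k)-\hat c(k)\|_\infty\le w(k)$.*

*(b) $\mathrm{OPT}-u(x)\le s(o)+w(o)$.*

*(c) $w(o)\le2\,\mathbb E_xW$, and $w^-(i)\le2\,\mathbb E_x[W\mid E_i]$ whenever $\mathbb P_x(E_i)>0$.*

*(d) $s(o)\le S\le s(o)+\mathbb E_xW$.*

*Proof.* (a) We use backward induction. At a real leaf, both vectors come from $\mathcal B_z$. At an observation node $j$ with dummy leaf $z$,
$$c(j)-\hat c(j)=\sum_k\underline\rho_k\big(c(k)-\hat c(k)\big)+\sum_k(\rho_k-\underline\rho_k)\big(c(k)-\tilde c(z)\big).$$
The last sum has norm at most twice the probability of the dummy leaf, as required. At a decision node, the error is averaged over the children and multiplied by $q_k$, because the baseline cost is known exactly.

(b) Let $\hat u(k)$ be the utility in the optimistic tree when a switch pays $0$. The induction in (a), together with nonnegativity of utilities, gives $u(x)\ge\hat u(o)-w(o)$. Also $\tilde u(o)\le\hat u(o)+s(o)$, since utilities are at most $1$. Lemma 2 completes the argument.

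(c) Run $x$ on the true tree. Whenever play moves from an observation node to a child $k$, *mark* that move independently with probability $b_k$. An unmarked move to $k$ has probability $\underline\rho_k$. So the run stopped at its first mark is distributed as a run in the optimistic tree, with a mark corresponding to a dummy leaf.

Consequently, $w(o)/2$ is at most the mean of the variable that equals $1$ if the run has a mark and $\xi_z$ otherwise. Given the terminal node $z$, this mean is
$$1-(1-\xi_z)\prod_k(1-b_k)\le W(z).$$
The same argument applies to the part of the run below $i$.

(d) The number $s(o)$ is the probability that a switch occurs before any mark. A mark occurs with probability at most $\mathbb E_xW$. $\square$

### Proof of Theorem 3

Take all $q_i=1$, so that $\hat c=\tilde c$ and $s=0$. By Lemma 3(b) and (c), the regret of the round is at most $2\,\mathbb E_xW\le2\sqrt D$.

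Since $\tilde c(i)-a_i\in K$, parts (a) and (c) bound the distance at node $i$ by $2\,\mathbb E_x[W\mid E_i]$. The events $E_i$ for $i\in\mathcal A$ are disjoint, so the violation of the round is also at most $2\sqrt D$.

Finally, Lemma 1 and Cauchy–Schwarz give
$$\sum_t\sqrt{D_t}\le49\sqrt{NTL^3}.\tag{5}$$
This proves both bounds. $\square$

### Proof of Theorem 4

**Safety.** At a guarded node $i$, Lemma 3(a) gives
$$c(i)-a_i\in q_i\big(\hat c^-(i)-a_i+w^-(i)B\big)\subseteq K,$$
where the inclusion follows from the choice of $q_i$. Given that $i$ is reached, the agent either switched above $i$ or did not. So $c_x(i)-a_i$ is a convex combination of $0$ and $c(i)-a_i$, and it lies in $K$. At nodes outside the support of the plan, the agent is playing the baseline.

**One retraction.** Define
$$\psi_h(e):=\max_{M\in\mathcal M_h}\langle M,e\rangle .$$
This function is convex, nondecreasing in $h$, and $\Gamma_h$-Lipschitz for $\ell_\infty$. We claim that, if $\tilde y\in K$ and $r:=\|y'\|_K>1$, then
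$$(r-1)+\psi_{h-1}(y'/r-\tilde y)\le\psi_h(y'-\tilde y).\tag{6}$$

To see this, take a contact pair $(\bar y,\nu)$ with $\bar y=y'/r$, and put $e:=y'-\tilde y$. Then $\langle\nu,e\rangle\ge r-1$ and $\bar y-\tilde y=e-(r-1)\bar y$. For every $M\in\mathcal M_{h-1}$,
$$\begin{aligned}(r-1)+\langle M,\bar y-\tilde y\rangle&=\langle M,e\rangle+(r-1)\big(1-\langle M,\bar y\rangle\big)\\&\le\big\langle M+(1-\langle M,\bar y\rangle)^+\nu,\ e\big\rangle\ \le\ \psi_h(e).\end{aligned}$$

**All retractions.** Let $e(k):=\hat c(k)-\tilde c(k)$. It vanishes at the leaves. Let $e^-(k):=\hat c^-(k)-\tilde c(k)$, which is the average of $e$ over the children of $k$.

Suppose that $i$ is the $h$-th guarded node on its path, and write $h(i):=h$. Put
$$y:=\hat c^-(i)-a_i,\qquad \tilde y:=\tilde c(i)-a_i\in K.$$
Then $e^-(i)=y-\tilde y$ and $e(i)=q_iy-\tilde y$.

If $r_i>1$, let $v$ attain the maximum defining $r_i$, and apply (6) to $y'=y+v$. Using $\|v\|_\infty\le w^-(i)$ and $s(i)\le(r_i-1)+s^-(i)$, we obtain
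$$s(i)+\psi_{h-1}(e(i))\le s^-(i)+\psi_h(e^-(i))+2\Gamma_hw^-(i).$$
If $r_i=1$, this inequality is immediate.

At every inner node, convexity bounds $\psi_h(e^-)$ by the average of $\psi_h(e)$ over the children. We unroll these inequalities from the root, where $\psi_0=0$, to the leaves. This gives
$$s(o)\le\sum_{i\text{ guarded}}\tilde P(i)\,2\Gamma_{h(i)}\,w^-(i),$$
where $\tilde P(i)\le\mathbb P_{\tilde x}(i)$ is the probability that the plan reaches $i$ in the optimistic tree.

Switching only decreases $w$. Lemma 3(c), applied with all $q_i=1$, therefore gives $w^-(i)\le2\,\mathbb E_{\tilde x}[W\mid i]$ whenever $\mathbb P_{\tilde x}(i)>0$. No path contains two guarded nodes with the same $h(i)$. Hence
$$s(o)\le4A_H\,\mathbb E_{\tilde x}W.\tag{7}$$

**From the plan to the played strategy.** Let $\pi(z)$ be the product of the numbers $q_i$ on the path to $z$. Since $\|y\|_\infty\le2$ and $w^-\le2$, we have $r_i\le4/\lambda$. Thus $\pi(z)\ge1/Q$, where $Q:=(4/\lambda)^H$.

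Moreover, $\mathbb P_x(z)\ge\pi(z)\,\mathbb P_{\tilde x}(z)$ and $S=\mathbb E_{\tilde x}[1-\pi]$. In particular, $\mathbb E_{\tilde x}W^2\le QD$. By Cauchy–Schwarz,
$$\mathbb E_{\tilde x}W=\mathbb E_{\tilde x}[\pi W]+\mathbb E_{\tilde x}[(1-\pi)W]\le\sqrt D+\sqrt{SQD}.$$
Combining this with (7) and Lemma 3(d),
$$S\le(4A_H+1)\sqrt D+4A_H\sqrt{SQD}\le(4A_H+1)\sqrt D+\tfrac12S+8A_H^2QD.$$
Since $A_H\ge1$, Lemma 3(b)–(d) now bounds the regret of the round by
$$S+2\sqrt D\le12A_H\sqrt D+16A_H^2QD.$$
Summing over rounds with (5) and Lemma 1 proves the theorem. $\square$

### Proof of Theorem 5

Now $|\cdot|:=\|\cdot\|_K$ is a Euclidean norm. At a guarded node, keep the notation $y,\tilde y,e,e^-$, and put
$$f:=r-1,\qquad \epsilon:=w^-/\lambda .$$

Suppose that $r>1$. Then $|y|\ge r-\epsilon$, and hence $|y|^2\ge r^2-2r\epsilon$. Expanding the squares and using $|\tilde y|\le1$,
$$r\,|qy-\tilde y|^2-|y-\tilde y|^2=f\big(|\tilde y|^2-q|y|^2\big)\le f(2\epsilon-f)\le2\epsilon^2-\tfrac12f^2 .$$
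Thus
$$|e|^2\le q\big(|e^-|^2+2\epsilon^2-\tfrac12f^2\big).\tag{8}$$
This also holds when $r=1$. The factor $q$ in (8) lets us charge errors directly to the played strategy.

Let $\omega_i$ be the probability, in the optimistic tree, of passing through $i$ with no switch at or above $i$. Then $\omega_i\le\mathbb P_x(E_i)$. Since $1-q_i=q_if_i$, we have $s(o)=\sum_i\omega_if_i$. Also $\sum_i\omega_i\le H$.

Unroll (8) from the root, using convexity of $|\cdot|^2$ at each averaging step. The result is
$$0\le|e(o)|^2\le\sum_i\omega_i\big(2\epsilon_i^2-\tfrac12f_i^2\big).$$
By Lemma 3(c) and Jensen's inequality,
$$\sum_i\omega_if_i^2\le4\sum_i\omega_i\epsilon_i^2\le\frac{16}{\lambda^2}\sum_i\mathbb E_x\big[W^2\,\mathbb 1_{E_i}\big]\le\frac{16HD}{\lambda^2}.$$
Cauchy–Schwarz gives $s(o)\le4H\sqrt D/\lambda$. By Lemma 3(b) and (c), the regret of the round is at most $6H\sqrt D/\lambda$. Inequality (5) completes the proof. $\square$

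### Proof of Corollary 1

(i) The condition on $T$ gives $\Gamma_H\sqrt{NT}\le T$ and $A_H^2(4/\lambda)^HN\le A_H\sqrt{NT}$. Apply Theorems 1 and 4, noting that $A_H\le H\Gamma_H$. If $K$ is wild, Theorem 2 gives $A_H\le2\ell\,\Gamma_H$.

(ii) For a centered ellipsoid, apply Theorem 5 with $H\le N$. Any other body with $m\ge3$ is wild, so some $H=O(\log T)$ has $\Gamma_H\ge\sqrt T$. Theorem 1 with $N=4H$ then gives $R_T\ge T/9$ with probability at least $1/2$. $\square$

## D. Proof Omitted from Section 8

### Proof of Proposition 2

(i) By scaling, we may assume that $\lambda=1$. Let $\mathcal P_h$ be the set of vectors $M$ such that, for each $j\le m$, the $j$ largest absolute values of the coordinates sum to at most $G_h+\dots+G_{h-j+1}$. These sets are convex and increasing in $h$. We show by induction that $\mathcal M_h\subseteq\mathcal P_h$.

Every normal at a boundary point $y$ of $B$ is a convex combination of the vectors $y_r\mathbf e_r$ with $|y_r|=1$, where $\mathbf e_r$ is the $r$-th unit vector. By convexity, it suffices to consider a full step with $\nu=y_r\mathbf e_r$ and $\mu>0$.

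Such a step changes only coordinate $r$, which becomes $y_r\big(1-\sum_{l\ne r}M_ly_l\big)$. If $M\in\mathcal P_h$, the absolute value of this coordinate is at most $1+G_h+\dots+G_{h-m+2}=G_{h+1}$. So the new vector lies in $\mathcal P_{h+1}$.

Conversely, suppose that $M$ has coordinates $G_h,\dots,G_{h-m+1}$ in some order. Let $r$ index the smallest of them. Take $\nu=\mathbf e_r$, $y_r=1$, and $y_l=-1$ for $l\ne r$. The full step replaces that coordinate by $G_{h+1}$. Therefore
$$\Gamma_H=G_H+\dots+G_{H-m+1}=2G_H-1 .$$
For $m=1,2,3$, the recursion gives $G_h=1$, $G_h=h$, and $G_h=F_{h+2}-1$, respectively.

(ii) For $K=[-1,\lambda]^2$, alternate full steps with the contact pairs
$$\big((\lambda,-1),\ \mathbf e_1/\lambda\big)\qquad\text{and}\qquad\big((-1,\lambda),\ \mathbf e_2/\lambda\big).$$
Each step replaces one coordinate by $(1+M_l)/\lambda$, where $M_l$ is the other coordinate. After $H$ steps, $\|M\|_1\ge\lambda^{-H}$.

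Run the proof of Theorem 1 with this sequence of steps. Inequality (2) uses only the half-spaces with normals $\mathbf e_r/\lambda$, which are the upper thresholds. Dropping the other constraints leaves $\mathrm{OPT}=1$ in each instance $j$. The lower bound therefore holds under upper thresholds alone. $\square$
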